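# On the concentration of maxima in log-concave arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kartsioukas, Gao and Stoev bounded the rate at which maxima of Gaussian triangular arrays concentrate, using only the number of large correlations. We study how far such bounds extend when joint normality is weakened to log-concavity. We construct a log-concave array with uncorrelated, exactly standard Normal entries whose maximum falls short of the iid quantile by a relative amount of order $\log\log p/\log p$. No such array has a shortfall of larger order. Over all marginals with Gaussian-type tails, not necessarily Normal, a non-increasing bound $\rho(k)$ on the correlations at lag $k$ forces relative stability of every log-concave array if and only if Berman's condition $\rho(k)\log k\to0$ holds. In contrast, for exactly Normal marginals and equicorrelated rows, any decay of the correlation suffices. The positive results use the recent proof of the Kannan–Lovász–Simonovits conjecture.

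## 1 Introduction

The largest of $p$ independent standard Normal variables is, to first order, deterministic: divided by the upper $1/p$-quantile, it tends to one in probability. This is *relative stability* in the sense of Gnedenko (1943).

The phenomenon tolerates a great deal of Gaussian dependence. Let $\mathcal E=\{\epsilon_p(i),\ i\in[p],\ p\in\mathbb N\}$ be a triangular array with marginal law $F$. Put $M_p=\max_i\epsilon_p(i)$, and define $u_p$ by $p\overline F(u_p)=1$. Let $N(\tau)$ be the largest number of entries of a row whose correlation with a single entry exceeds $\tau$. For Gaussian arrays, Gao and Stoev (2020) proved that relative stability holds along all growing subsets exactly when $N(\tau)<\infty$ for every $\tau>0$. Kartsioukas, Gao and Stoev (2021, Theorem 4.1) made this quantitative. If $\tau(p)\to0$ and $\alpha(p):=\log N(\tau(p))/\log p\to0$, then

$$
\mathbb P\big(|M_p/u_p-1|>\delta_p\big)\to0\qquad\text{whenever}\qquad \delta_p\gg\alpha(p)+\tau(p)+\frac1{\log p}.\tag{1.1}
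$$

Thus the correlations may decay arbitrarily slowly. The condition $\rho(k)\log k\to0$ of Berman (1964), which yields a Gumbel limit, is not needed for concentration.

Kartsioukas et al. point out that little is known about non-Gaussian arrays, and they treat coordinatewise functions of Gaussian ones. Since (1.1) involves only correlations, a natural larger class in which to test it is that of arrays with *log-concave* rows. There, as in the Gaussian case, the covariance matrix controls the fluctuations of every Lipschitz function (Bizeul, Klartag and Lehec, 2026). We obtain three results for this class.

* **The rate.** Relation (1.1) fails even for uncorrelated, exactly standard Normal entries. The worst-case rate for such arrays is $\log\log p/\log p$ (Theorem 3.1). Kartsioukas et al. obtained this same rate for Gaussian arrays with power-law correlations. It remains valid for log-concave arrays with Normal marginals, where it cannot be improved.
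* **The threshold.** Consider all marginals whose tails are $\exp\{-(1+o(1))|x|^\nu/\nu\}$, for a fixed $\nu\ge1$. A non-increasing correlation bound $\rho$ forces relative stability if and only if $\rho(k)(\log k)^{2-2/\nu}\to0$ (Theorem 4.2). For $\nu=2$ this is Berman's condition.
* **The marginal.** The counterexamples behind this threshold have equicorrelated rows and non-Normal marginals. If the rows are equicorrelated and the marginal is exactly Normal, then any decay of the correlation suffices (Theorem 4.3).

The closest earlier work on log-concave maxima that we know of is by Latała (2014) and Latała and Strzelecka (2020). The latter determine $\mathbb E\max_i|X_i|$ up to universal factors for centered log-concave vectors with uncorrelated coordinates. Relative stability requires the factor $1+o(1)$. Our concern is the size of this error, and the effect of correlation on it.

*The sections are arranged as follows.* Section 2 recalls the statistical motivation and the definitions. Section 3 contains the construction with Normal marginals. Section 4 states the general results, with examples and an application. The remaining proofs are in Section 5.

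## 2 Log-concave noise and high-dimensional inference

### 2.1 Support recovery by thresholding

One observes $x_p(i)=\mu_p(i)+\epsilon_p(i)$, $i\in[p]$, where

$$
\mu_p(i)=(\nu r\log p)^{1/\nu}\,\mathbf 1\{i\in S_p\},\qquad |S_p|\sim p^{1-\beta},\quad \beta\in(0,1),\ r>0.\tag{2.1}
$$

A thresholding estimator of $S_p$ has the form $\{i:x_p(i)>t_p(x)\}$. For noise with tails as in Definition 2.3 below, Gao and Stoev (2020) showed that exact recovery by such estimators has a phase transition at

$$
g_\nu(\beta)=\big(1+(1-\beta)^{1/\nu}\big)^\nu,
$$

provided that the maxima and minima of the noise are uniformly relatively stable. We return to this in Corollary 4.1.

### 2.2 Concentration of maxima and log-concavity

We write $a_p\gg b_p$ if $b_p/a_p\to0$. The standard Normal density and distribution function are $\phi$ and $\Phi$.

**Definition 2.1.** The array $\mathcal E$ is *relatively stable* (RS) if $M_p/u_p\to1$ in probability. It is *uniformly relatively stable* (URS) if $\max_{i\in S_p}\epsilon_p(i)/u_{|S_p|}\to1$ in probability for all $S_p\subset[p]$ with $|S_p|\to\infty$.

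**Definition 2.2.** For $\tau\in[0,1)$, let

$$
N(\tau)=\sup_p\max_{i\in[p]}\big|\{j\in[p]:\operatorname{Corr}(\epsilon_p(i),\epsilon_p(j))>\tau\}\big|.
$$

The array has *uniformly decreasing dependence* (UDD) if $N(\tau)<\infty$ for all $\tau>0$.

**Definition 2.3.** The array is *log-concave* if each row has a log-concave density on the affine hull of its support. It is *asymptotically generalized Gaussian*, AGG($\nu$), if $-\log\overline F(x)\sim-\log F(-x)\sim x^\nu/\nu$ as $x\to\infty$.

Log-concavity is preserved by products, linear images, exponential tilts and weak limits (Prékopa, 1973; Borell, 1974). For a log-concave AGG($\nu$) marginal, $-\log\overline F$ is convex. Its derivative $\lambda$, the hazard rate, therefore satisfies

$$
\overline F(y)\le\overline F(x)\,e^{-\lambda(x)(y-x)},\qquad x,y\in\mathbb R.\tag{2.2}
$$

The monotone density theorem gives $\lambda(x)\sim x^{\nu-1}$. Hence

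$$
u_p\sim(\nu\log p)^{1/\nu},\qquad u_p\lambda(u_p)\sim\nu\log p,\qquad \lambda(u_p)^2\asymp\ell_p:=(\log p)^{2-2/\nu}.\tag{2.3}
$$

The following statement was the Kannan–Lovász–Simonovits conjecture. The cited proof builds on a criterion of Song and Zhang.

**Theorem 2.1** (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). *There is a universal constant $K$ such that $\operatorname{Var}f(Y)\le K\,\mathbb E|\nabla f(Y)|^2$ for every centered log-concave vector $Y$ with identity covariance, in any dimension, and every locally Lipschitz $f$ with $f(Y)\in L^2$.*

A log-concave vector $X$ with covariance $\Sigma$ is an affine image of such a $Y$. Thus $\operatorname{Var}f(X)\le K\|\Sigma\|$ for $1$-Lipschitz $f$. If $f$ is locally Lipschitz, almost surely differentiable at $X$, and $f(X)\in L^2$, then

$$
\operatorname{Var}f(X)\le K\,\mathbb E\langle\Sigma\nabla f(X),\nabla f(X)\rangle.\tag{2.4}
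$$

Our counterexamples do not use Theorem 2.1.

## 3 On the optimal rate for uncorrelated entries

Uncorrelated arrays have $N(\tau)\equiv1$, so (1.1) would predict the rate $1/\log p$.

**Theorem 3.1.** *Consider log-concave arrays with standard Normal marginals and uncorrelated entries in each row.*

*(a) For every such array and every $c>1/2$,*
$$
\mathbb P\Big(\Big|\frac{M_p}{u_p}-1\Big|>c\,\frac{\log\log p}{\log p}\Big)\to0.
$$

*(b) There is such an array for which, for every $c<1/12$,*
$$
\mathbb P\Big(\frac{M_p}{u_p}\le1-c\,\frac{\log\log p}{\log p}\Big)\to1.
$$

Part (a) is proved in Section 5.1. Part (b) rests on a vector whose large coordinates occur in clusters.

**Proposition 3.1.** *There is an absolute constant $C_0$ with the following property. For every $k\ge4$ there is a log-concave vector $X\in\mathbb R^k$, with standard Normal marginals and identity covariance, such that*

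$$
\mathbb P\big(\max_iX_i>x\big)\le17\sqrt k\;\overline\Phi(x),\qquad x\ge8C_0k^{3/2}.\tag{3.1}
$$

*Proof.* Let $C_0\ge2$, to be fixed in Step 3, and put

$$
A=C_0k,\qquad\theta=\frac1{4\sqrt k},\qquad a(w)=A+(1-2\theta)w,\qquad b(w)=A-\theta w.
$$

*Step 1: splitting a Normal variable.* Let $Q(w,x)=w\big(A+(1-\theta)w-x\big)$. As a function of $w\ge(x-A)_+/(1-\theta)$, it increases from $0$ to $\infty$. We can therefore take $X_0\sim N(0,1)$ and define $W>0$ by

$$
\mathbb P(W>w\mid X_0=x)=\min\{1,e^{-Q(w,x)}\},\qquad w>0.\tag{3.2}
$$

This modifies the reflection principle: with $\theta=1/2$, (3.2) would describe $X_0=B_1$ and $W=2\max_{t\le1}(B_t-At)$ for a Brownian motion $B$.

The pair $(W,X_0)$ has density $\phi(x)e^{-Q}\partial_wQ$ on its support. Substituting $x=w+z$ shows that $(W,Z_0)$, where $Z_0=X_0-W$, has density

$$
e^{-Aw-(1-2\theta)w^2/2}\,(a(w)-z)\,\phi(z),\qquad w>0,\ z<b(w).
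$$

Given $W=w$, the density of $Z_0$ is thus $(a-z)\phi(z)\mathbf 1\{z<b\}/G$, where

$$
G(w)=a\Phi(b)+\phi(b)=\Phi(b)\big(a+R(b)\big),\qquad R=\phi/\Phi.
$$

*Step 2: sharing $W$.* Given $W$, let $Z_1,\dots,Z_k$ be independent with this conditional density, and put $X_i=W+Z_i$. Each $X_i$ is standard Normal. The density $\pi_0$ of $(W,Z_1,\dots,Z_k)$ is carried by the convex set $\{w>0,\ z_i<b(w)\text{ for all }i\}$. On this set, up to a constant,

$$
-\log\pi_0=Aw+\frac{(1-2\theta)w^2}2+(k-1)\log G(w)+\sum_{i=1}^k\Big(\frac{z_i^2}2-\log(a(w)-z_i)\Big).
$$

Only the term with $\log G$ can fail to be convex. By Sampford (1953), $-1<R'<0$ and $R''>0$. The function $j(w)=a(w)+R(b(w))$ therefore satisfies $j\ge A$, $0<j'<1$ and $j''\ge0$. It follows that

$$
(\log G)''=\theta^2R'(b)+(\log j)''\ge-\theta^2-A^{-2}.
$$

Since $1-2\theta-k(\theta^2+A^{-2})\ge1-\frac14-\frac1{16}-\frac1{16}$, we obtain

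$$
\nabla^2(-\log\pi_0)\succeq\tfrac12I.\tag{3.3}
$$

For $i\ne j$, the covariance of $X_i$ and $X_j$ is $v=\mathbb E\,m(W)^2$, where

$$
m(w)=\mathbb E[X_0\mid W=w]=w-\frac{1+(1-\theta)wR(b)}{a+R(b)}\in[-1/A,\,w].
$$

By (3.2), $\mathbb P(W>w)\le\mathbb Ee^{-Q(w,X_0)}\le e^{-Aw}$. Hence $0\le v\le3/A^2$.

*Step 3: removing the correlation.* Fix a smooth odd function $\chi$ supported in $[-1,1]$, with $\int z\chi(z)\phi(z)\,dz=1$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $w>0$, set

$$
H(w,z)=\frac{\zeta(w)\chi(z)}{1-z/a(w)}.
$$

We have $a(w)\ge8$, and $b(w)>1$ for $w\le2$. So $H$ and its derivatives up to order two are bounded by an absolute constant, and

$$
\mathbb E[H(W,Z_0)\mid W]=0,\qquad\mathbb E[X_0H(W,Z_0)\mid W]=\frac{\zeta(W)a(W)}{G(W)}\ge\frac{\zeta(W)}2.\tag{3.4}
$$

Put $s=\mathbb E[(\zeta a/G)(W)^2]\ge\mathbb P(W\le1)/4\ge1/8$, and

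$$
J=\frac vs\sum_{i<j}H(w,z_i)H(w,z_j).
$$

The quantities $|J|$, $|\nabla J|$ and $\|\nabla^2J\|$ are at most an absolute constant times $k^2/A^2=C_0^{-2}$. Fix $C_0$ so large that $|J|\le1/2$ and $\|\nabla^2\log(1-J)\|\le1/2$. By (3.3), the function $\pi=(1-J)\pi_0$ is log-concave.

By the first identity in (3.4), every term of $J\pi_0$ vanishes when all but one of the $z_i$ are integrated out. Hence $\pi$ is a probability density under which each pair $(W,Z_i)$ has the same law as under $\pi_0$. For the same reason, only the term $\{i,j\}$ of $J$ affects $\mathbb EX_iX_j$, which becomes $v-(v/s)s=0$. Under $\pi$, the vector $X$ is therefore log-concave with uncorrelated standard Normal entries.

*Step 4: the tail.* Let $x\ge2A/\theta=8C_0k^{3/2}$ and $w=(x-A)/(1-\theta)$. Then $w-x\ge\theta x/2$ and $Q(w,y)=w(x-y)$. Since $X_i<A+(1-\theta)W$ for every $i$, (3.2) gives

$$
\mathbb P\big(\max_iX_i>x\big)\le\mathbb P(W>w)=\overline\Phi(x)+\int_0^\infty\phi(x-t)e^{-wt}\,dt\le\overline\Phi(x)+\frac{\phi(x)}{w-x}.
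$$

As $\phi(x)/x\le2\overline\Phi(x)$ for $x\ge1$, the right side is at most $(1+4/\theta)\overline\Phi(x)$. This proves (3.1). ∎

*Proof of Theorem 3.1(b).* Let $k=\lfloor(u_p/(16C_0))^{2/3}\rfloor\asymp(\log p)^{1/3}$. For large $p$, form row $p$ by concatenating $\lceil p/k\rceil$ independent copies of $X$ and keeping the first $p$ entries. Take the finitely many other rows iid. Relation (3.1) applies to all $x\ge u_p/2$. With $\delta=c\log\log p/\log p$, (2.2) and (2.3) give

$$
\mathbb P\big(M_p>(1-\delta)u_p\big)\le\frac{34}{\sqrt k}\,e^{\lambda(u_p)u_p\delta}=(\log p)^{2c-1/6+o(1)}\to0.\qquad∎
$$

**Remark 3.1.** The theorem identifies the order of the worst-case rate. The best constant lies in $[1/12,1/2]$, and we do not determine it.

## 4 Rates and thresholds for uniform relative stability

### 4.1 Log-concave arrays

The next result replaces (1.1). Recall that $\ell_p=(\log p)^{2-2/\nu}$.

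**Theorem 4.1.** *Let $\mathcal E$ be a log-concave AGG($\nu$) array, $\nu\ge1$. Suppose that $\tau(p)\in[0,1)$ satisfies*

$$
\tau(p)\,\ell_p\to0\qquad\text{and}\qquad\alpha(p)=\frac{\log N(\tau(p))}{\log p}\to0.\tag{4.1}
$$

*Let $\delta_p\gg\alpha(p)+(1+\log\ell_p)/\log p$. Then, for all $S_p\subset[p]$ with $q=|S_p|\to\infty$,*

$$
\mathbb P\Big(\Big|\frac{\max_{i\in S_p}\epsilon_p(i)}{u_q}-1\Big|>\delta_q\Big)\to0.
$$

*In particular, $\mathcal E$ is URS.*

In (1.1), the level $\tau(p)$ is merely added to the rate. Here it must lie below the scale $1/\ell_p$. Our main result shows that this scale is the right one.

**Theorem 4.2.** *Let $\nu\ge1$, and let $\rho:\mathbb N\to(0,1]$ be non-increasing. Let $\mathcal C$ be the class of all log-concave arrays, with any AGG($\nu$) marginal, such that*
$$
\operatorname{Corr}(\epsilon_p(i),\epsilon_p(j))\le\rho(|i-j|),\qquad i\ne j.
$$
*The following are equivalent.*

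*(a) $\rho(k)(\log k)^{2-2/\nu}\to0$.*

*(b) Every array in $\mathcal C$ is URS.*

*(c) Every array in $\mathcal C$ is RS.*

*Moreover, if $\rho(k)\to0$ and $\rho(k)(\log k)^{2-2/\nu}\to\infty$, then $\mathcal C$ contains a UDD array with exchangeable rows for which*

$$
\max_{i\in[p]}|\epsilon_p(i)|/u_p\to0\quad\text{in probability}.\tag{4.2}
$$

Both proofs are deferred to Section 5. The first two examples revisit Examples 4.2 and 4.3 of Kartsioukas et al. (2021).

**Example 4.1** (*Power-law decay*). Let $\nu=2$ and $\rho(k)\asymp k^{-\gamma}$, $\gamma>0$. Taking $\tau(p)=(\log p)^{-2}$ in Theorem 4.1 gives the rate $\log\log p/\log p$. For stationary Gaussian series, Berman's theorem removes the factor $\log\log p$. For log-concave arrays it cannot be removed for any $\gamma$, by Theorem 3.1(b).

**Example 4.2** (*Logarithmic decay*). Let $\nu=2$ and $\rho(k)\asymp(\log k)^{-\gamma}$. For Gaussian arrays, (1.1) gives the rate $(\log p)^{-\gamma/(\gamma+1)}$ for every $\gamma>0$. For log-concave arrays with $\gamma>1$, let $\tau(p)\log p\to0$ slowly. Theorem 4.1 then applies with any $\delta_p\gg(\log p)^{1/\gamma-1}$. We do not claim that this rate is sharp. For $\gamma\le1$, Theorem 4.2 shows that concentration can fail altogether.

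**Example 4.3** (*Exponential tails*). If $\nu=1$, then $\ell_p=1$ and every UDD array satisfies (4.1) for some $\tau(p)$. So the implication from UDD to URS extends to all log-concave AGG($\nu$) arrays exactly when $\nu=1$.

**Corollary 4.1.** *Consider the model (2.1) with noise as in Theorem 4.1. If $r>g_\nu(\beta)$, some thresholding estimator recovers $S_p$ with probability tending to one. If $r<g_\nu(\beta)$, this probability tends to zero for every thresholding estimator. For the UDD noise in (4.2), on the other hand, thresholding recovers $S_p$ with probability tending to one for every $r>0$.*

*Proof.* Theorem 4.1 applies to both $\mathcal E$ and $-\mathcal E$. Hence, in probability,

$$
\max_{i\notin S_p}x_p(i)/u_p\to1,\qquad\min_{i\in S_p}x_p(i)/u_p\to r^{1/\nu}-(1-\beta)^{1/\nu}.
$$

A threshold recovers $S_p$ exactly when it separates this maximum from this minimum, which gives the first two claims. Under (4.2), use half the signal size as the threshold. ∎

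### 4.2 The role of the marginal

For $\nu=2$, the marginal of the array in (4.2) matches the Normal tail to leading exponential order. No array with all the properties stated there can have an exactly Normal marginal.

**Theorem 4.3.** *Let $\mathcal E$ be a log-concave array with standard Normal marginals. Suppose that all pairs of distinct entries in row $p$ have the same correlation $r_p$. If $r_p\to0$, however slowly, then $\mathcal E$ is URS.*

The reason is that log-concavity makes the row mean almost independent of a typical deviation from it. A Normal law splits into independent parts only if both are Normal (Cramér, 1936), so the row mean cannot carry the tail.

**Remark 4.1.** We do not know whether every UDD log-concave array with exactly Normal marginals is URS. Theorems 4.1 and 4.3 prove this under (4.1) and for equicorrelated rows.

## 5 Technical proofs

### 5.1 Upper bounds on the rate

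The Sudakov–Fernique inequality used in the Gaussian case is not available here. Instead we apply (2.4) to a smoothed count of exceedances.

**Proposition 5.1.** *Let $X\in\mathbb R^n$ be log-concave, with a common AGG($\nu$) marginal $F$ of variance $\sigma^2$. Suppose that the correlations of distinct entries are at most $\tau$, where $\tau\ge0$. For $t\in\mathbb R$, $s>0$ and $\lambda=\lambda(t)$,*

$$
\mathbb P\Big(\max_iX_i\le t-\frac s\lambda\Big)\le16K\sigma^2\lambda^2\Big(\tau+\frac1{n\overline F(t)}\Big)+4e^{-s}.\tag{5.1}
$$

*Proof.* Let $\psi(x)=\min\{1,e^{2\lambda(x-t)}\}$, $T=\sum_i\psi(X_i)$ and $m=\mathbb ET\ge n\overline F(t)$. We have $0\le\psi'\le2\lambda\psi$ and $\psi^2\le\psi$. So (2.4) yields

$$
\operatorname{Var}T\le4K\sigma^2\lambda^2\big(m+\tau\,\mathbb ET^2\big)\le4K\sigma^2\lambda^2\big(m^{-1}+\tau\big)\,\mathbb ET^2.
$$

By Cantelli's inequality,

$$
\mathbb P(T\le m/2)\le\frac{\operatorname{Var}T}{\operatorname{Var}T+m^2/4}\le\frac{4\operatorname{Var}T}{\mathbb ET^2},
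$$

which is at most the first term in (5.1).

Now let $y=t-s/\lambda$ and $T'=\sum_i\psi(X_i)\mathbf 1\{X_i\le y\}$. By (2.2),

$$
\mathbb ET'\le n\int_{-\infty}^y\psi'(x)\overline F(x)\,dx\le n\overline F(t)\int_{-\infty}^y2\lambda e^{\lambda(x-t)}\,dx\le2me^{-s}.
$$

Thus $\mathbb P(T'>m/2)\le4e^{-s}$. The result follows because $T=T'$ when $\max_iX_i\le y$. ∎

**Proof of Theorem 4.1.** Decreasing $\delta_q$ if necessary, we may assume that $\delta_q\to0$. Write $u=u_q$, $\delta=\delta_q$ and $N=N(\tau(q))$. The union bound, (2.2) and (2.3) give

$$
\mathbb P\big(\max_{i\in S_p}\epsilon_p(i)>(1+\delta)u\big)\le e^{-\lambda(u)u\delta}\to0.\tag{5.2}
$$

For the lower deviation we use the greedy packing of Gao and Stoev (2020). Repeatedly select an index of $S_p$ and discard all indices whose correlation with it exceeds $\tau(q)$. This selects $n\ge q/N$ entries with pairwise correlations at most $\tau(q)$.

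Apply (5.1) to these entries, with $t=(1-\delta/2)u$ and $s=\lambda(t)u\delta/2\sim(\nu/2)\,\delta\log q$. By (2.2), $\overline F(t)\ge e^s/q$. Therefore

$$
\mathbb P\big(\max_{i\in S_p}\epsilon_p(i)\le(1-\delta)u\big)\le C\ell_q\big(\tau(q)+Ne^{-s}\big)+4e^{-s},
$$

where $C$ depends only on $F$. This tends to zero by (4.1) and because $s\gg\log N+1+\log\ell_q$. ∎

**Proof of Theorem 3.1(a).** The upper deviation is bounded as in (5.2). For the lower one, let $d=\log\log p/\log p$ and $1/2<c'<c$. Use (5.1) with $n=p$, $\tau=0$, $t=(1-c'd)u_p$ and $s=\lambda(t)u_p(c-c')d\to\infty$. We have $\lambda(t)^2\asymp\log p$, while (2.2) gives $p\overline\Phi(t)\ge(\log p)^{2c'-o(1)}$. So the bound tends to zero. ∎

### 5.2 Proof of Theorem 4.2

Assume (a). Then $\rho(\lceil p^\eta\rceil)\ell_p\to0$ for every fixed $\eta>0$. A diagonal argument gives integers $k_p$ with $\log k_p=o(\log p)$ and $\rho(k_p)\ell_p\to0$. Since $N(\rho(k_p))\le2k_p$, Theorem 4.1 yields (b). Clearly (b) implies (c).

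It remains to construct the counterexamples. Let $U,U^{(1)},U^{(2)},\dots$ be iid uniform on $[-D,D]$, independent of all other variables below.

If $\nu=1$ and (a) fails, then $\inf_k\rho(k)>0$. Take $\epsilon_p(i)=\xi+U^{(i)}$ with $\xi$ standard Laplace. For large $D$ this array lies in $\mathcal C$, and its maximum is bounded in probability.

From now on let $\nu>1$. We build a law in which separate independent summands supply separate stretches of the tail. Put $V(x)=x^\nu/\nu$, $x_l=2^l$ and $a_l=V'(x_l)$ for $l\ge0$. Let $\xi_0,\xi_1,\dots$ be independent, with the symmetric log-concave densities

$$
c_l\exp\{V(x_l)-V(x_l+|w|)\},\qquad|w|\le x_l.
$$

The normalizing constants satisfy $1/(2x_l)\le c_l\le a_{l+1}$, so $|\log c_l|=O(l+1)$. The ratio of the density of $|\xi_l|$ to that of an exponential variable of rate $a_l$ is non-increasing. Hence $|\xi_l|$ is stochastically dominated by that variable, and

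$$
\sum_{l\ge n}\mathbb E\xi_l^2\le\sum_{l\ge n}2a_l^{-2}\le C_\nu\,x_n^{2-2\nu}.\tag{5.3}
$$

In particular, $\xi=\sum_l\xi_l$ converges almost surely and in $L^2$, and it is symmetric and log-concave.

**Lemma 5.1.** *The law of $\xi$, and hence that of $U+\xi$, is AGG($\nu$).*

*Proof.* Let $x_n\le x<x_{n+1}$ with $n\ge1$, and put $t=V'(x)$. For $l\le n+1$,

$$
\mathbb Ee^{t\xi_l}\le2x_lc_l\exp\int_{x_l}^{x_{l+1}}(t-V'(y))_+\,dy.
$$

These integrals sum to at most $tx-V(x)$. For $l\ge n+2$ we have $\mathbb Ee^{t\xi_l}\le(1-t/a_l)^{-1}$ and $t/a_l\le2^{-(\nu-1)(l-n-1)}$, so the product of these factors is bounded uniformly in $x$. Chernoff's inequality gives

$$
\mathbb P(\xi>x)\le\exp\{-V(x)+O(n^2)\}.
$$

For the converse, consider the independent events

$$
\xi_l\ge x_l-1\quad(l<n),\qquad\xi_n\in[x-x_n-1,\,x-x_n],\qquad\sum_{l>n}\xi_l\ge0.
$$

Their probabilities are at least $c_le^{V(x_l)-V(x_{l+1})}$, $c_ne^{V(x_n)-V(x+1)}$ and $1/2$, respectively. Together they imply $\xi\ge x-n-2$. Hence

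$$
\mathbb P(\xi\ge x-n-2)\ge\exp\{-V(x+1)-O(n^2)\}.
$$

Since $n=O(\log x)$, the lemma follows. ∎

Let $n=n_p\ge0$ be the least integer with $3C_\nu x_n^{2-2\nu}\le D^2\rho(p)$. With independent copies $\xi_l^{(i)}$ of $\xi_l$, define

$$
\epsilon_p(i)=U^{(i)}+\sum_{l<n}\xi_l^{(i)}+\sum_{l\ge n}\xi_l,\qquad i\in[p].
$$

Each row is exchangeable and log-concave. The marginal is the law of $U+\xi$, which does not depend on $p$ and has variance at least $D^2/3$. By (5.3), the correlations of distinct entries in row $p$ are at most $\rho(p)$. So the array lies in $\mathcal C$, and it is UDD if $\rho(k)\to0$.

The last sum is common to the whole row and bounded in $L^2$. The other terms total at most $D+x_n$ in absolute value. The minimality of $n$ gives $x_n\le1+2\big(3C_\nu/(D^2\rho(p))\big)^{1/(2\nu-2)}$. Since $u_p\asymp\ell_p^{1/(2\nu-2)}$, we get

$$
\frac{\max_i|\epsilon_p(i)|}{u_p}\le C_\nu'\big(D^2\rho(p)\ell_p\big)^{-1/(2\nu-2)}+o_{\mathbb P}(1)
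$$

for large $p$, where $C_\nu'$ does not depend on $D$.

If (a) fails, then $\rho(p)\ell_p$ is bounded away from zero along a subsequence. For large $D$, the first term is at most $1/2$ along that subsequence, so (c) fails. If $\rho(p)\to0$ and $\rho(p)\ell_p\to\infty$, then necessarily $\nu>1$, and the same bound gives (4.2). ∎

### 5.3 Proof of Theorem 4.3

We show that the Laplace transform of the row mean has no zeros in a wide strip. Step 3 then adapts the classical arguments of Cramér (1936) and Marcinkiewicz (1939). See Michelen and Sahasrabudhe (2019) for related quantitative uses of zero-free regions.

Suppose that $\mathcal E$ is not URS. By (5.2), only the lower deviation can be responsible. So there are $b'\in(0,1)$ and a sequence of subvectors $X\in\mathbb R^q$ of rows, with $q\to\infty$ and common correlation $r\to0$, for which $\mathbb P(\max_iX_i\le b'u)$ is bounded away from zero. Here $u=u_q$, and $1/q=\overline\Phi(u)\le e^{-u^2/2}$. All estimates below hold for large $q$, with constants independent of $q$.

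Let $W=q^{-1}\sum_iX_i$ and $Z_i=X_i-W$. Then $\operatorname{Var}W\to0$ and $\operatorname{Cov}Z\preceq2I$. Fix $b\in(b',1)$ and put $B=bu$. Then $\mathbb P(\max_iZ_i\le B-1)$ is bounded away from zero.

*Step 1: few deviations exceed $B$.* The variable $\big(\sum_i(Z_i-B+1)_+^2\big)^{1/2}$ is a $1$-Lipschitz function of $Z$, so its variance is at most $2K$. It vanishes with probability bounded away from zero, so its second moment is bounded too. Thus $\sum_i\mathbb P(Z_i>B)\le C$.

Let $J$ be an independent uniform index in $[q]$. Then $X_J\sim N(0,1)$ and $\mathbb P(Z_J>B)\le C/q$. Splitting according to whether $X_J>u$, we get, for $0\le x\le u$,

$$
\mathbb E[e^{xX_J};Z_J>B]\le e^{x^2/2}\,\overline\Phi(u-x)+Ce^{xu}/q\le C'e^{x^2/2}e^{-(u-x)^2/2}.\tag{5.4}
$$

*Step 2: a variance bound under tilting.* Let $L(z)=\mathbb Ee^{zW}$. By Jensen's inequality, $1\le L(x)\le e^{x^2/2}$ for real $x$, so $L$ is entire. Along a subsequence, the convex functions $h_q(s)=u^{-2}\log L(su)$ converge locally uniformly on $\mathbb R$ to a convex function $h\ge0$ with $h(0)=0$.

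For $|x|\le u$, let $d\mathbb P_x=e^{xW}d\mathbb P/L(x)$. Under $\mathbb P_x$ the vector $Z$ is still log-concave. If $Y=\langle e,Z\rangle$ for a unit vector $e$, Borell's lemma gives $\|Y\|_{2n}\le Cn$ under $\mathbb P$. Hölder's inequality with $n=u^2$, followed by interpolation between $L^1$ and $L^2$, yields

$$
\mathbb E_xY^2\le\|Y\|_{2n}^2\,\frac{\|e^{xW}\|_{n/(n-1)}}{L(x)}\le\|Y\|_{2n}^2\,L(2x)^{1/n}\le Cu^4.
$$

Thus $\operatorname{Cov}_xZ\preceq Cu^4I$.

Let $z=x+\mathrm iy$ with $-B/3\le x\le u$ and $|y|\le u$. Define

$$
f_z=\frac1q\sum_je^{z\min\{Z_j,B\}}\quad(x\ge0),\qquad f_z=\frac1q\sum_je^{zZ_j}\quad(x<0).
$$

For $x\ge0$,
$$
L(x)\,\mathbb E_x[e^{2xZ_j};Z_j<B]\le e^{xB}\,\mathbb Ee^{xX_j}\le e^{x^2+B^2/2}.
$$
For $x<0$, the Cauchy–Schwarz inequality gives
$$
L(x)\,\mathbb E_xe^{2xZ_j}=\mathbb Ee^{2xX_j-xW}\le e^{5x^2}\le e^{x^2+B^2/2}.
$$
Now apply (2.4) under $\mathbb P_x$ to the real and imaginary parts of $f_z$. In both cases,

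$$
L(x)^2\operatorname{Var}_xf_z\le Cu^6L(x)\,e^{x^2+B^2/2}/q.
$$

With $\eta=(1-b^2)/8$, it follows that

$$
L(x)\sqrt{\operatorname{Var}_xf_z}\le e^{x^2/2-\eta u^2}\qquad\text{whenever }L(x)\le e^{\eta u^2}.\tag{5.5}
$$

*Step 3: $h$ vanishes on $[0,1]$.* Suppose that $s_0=\max\{s\in[0,1]:h(s)=0\}$ is less than $1$. By convexity, $h=0$ on $[0,s_0]$. Choose $s_-\in(0,b/3)$ and $s_+\in(s_0,1)$ such that $h<\eta$ on $[-s_-,s_+]$.

Let $x/u\in[-s_-,s_+]$. The difference between $e^{z^2/2}=\mathbb Ee^{zX_J}$ and $\mathbb E[e^{zW}f_z]$ is zero if $x<0$. If $x\ge0$, its modulus is at most twice the left side of (5.4). Moreover,

$$
\big|\mathbb E[e^{zW}f_z]-L(z)\,\mathbb E_xf_z\big|=L(x)\,\big|\mathbb E_x[e^{\mathrm iyW}(f_z-\mathbb E_xf_z)]\big|\le L(x)\sqrt{\operatorname{Var}_xf_z}.
$$

By (5.4) and (5.5), there is $\gamma\in(0,1)$ such that

$$
\big|e^{z^2/2}-L(z)\,\mathbb E_xf_z\big|\le e^{x^2/2-\gamma^2u^2}.
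$$

Since $|e^{z^2/2}|=e^{(x^2-y^2)/2}$, we conclude that $L(z)\ne0$ for $|y|\le\gamma u$.

So $h_q$ extends holomorphically to the rectangle $\{\omega:-s_-<\operatorname{Re}\omega<s_+,\ |\operatorname{Im}\omega|<\gamma\}$. There it satisfies

$$
h_q(0)=h_q'(0)=0,\qquad h_q''(0)=\operatorname{Var}W\to0,\qquad\operatorname{Re}h_q(\omega)\le h_q(\operatorname{Re}\omega)\le\tfrac12.
$$

By Montel's theorem, a subsequence converges locally uniformly to a holomorphic extension of $h$. This extension vanishes to order at least three at $0$, and $\operatorname{Re}h(\omega)\le h(\operatorname{Re}\omega)$.

If $h\not\equiv0$, then $h(\omega)=c\,\omega^m(1+o(1))$ near $0$ with $m\ge3$. Here $c>0$, because $h\ge0$ on the real axis. Letting $\omega\to0$ along the ray of argument $2\pi/m$ gives $1\le\cos^m(2\pi/m)$, which is false. So $h\equiv0$ on the rectangle, contradicting $s_+>s_0$. Hence $s_0=1$.

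*Step 4: the contradiction.* Fix $b<s'<s<1$, and let $x=su$ and $E=\{W>(s'-b)u\}$. Since $h(1)=0$,

$$
\mathbb P_x(E)\le e^{-(1-s)(s'-b)u^2}L(u)\to0.
$$

Also $L(x)\,\mathbb E_xf_x\le e^{x^2/2}$. Since $h(s)=0$, (5.5) applies and gives $L(x)(\mathbb E_xf_x^2)^{1/2}\le2e^{x^2/2}$. By the Cauchy–Schwarz inequality, $\mathbb E[e^{xW}f_x;E]=o(e^{x^2/2})$.

Outside $E\cup\{Z_J>B\}$ we have $X_J\le s'u$. Therefore

$$
e^{x^2/2}=\mathbb Ee^{xX_J}\le\mathbb E[e^{xX_J};Z_J>B]+\mathbb E[e^{xW}f_x;E]+e^{x^2/2}\,\Phi\big((s'-s)u\big).
$$

The first term on the right is $o(e^{x^2/2})$ by (5.4), and so are the other two. This contradiction proves the theorem. ∎
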